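# NECESSITY OF THE COOPERATIVE INFORMATION CONDITION FOR CONSENSUS NLMS FILTERS WITH ARBITRARY REGRESSORS AND ALMOST EVERY GAIN MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed connected undirected network, the consensus normalized least mean squares (NLMS) filter is $L_p$-exponentially stable under the cooperative information condition of Xie and Guo. The known converses require weakly dependent regressors. This paper proves a converse with no assumption on the regressors. Fix step sizes in the admissible range. Then, for Lebesgue almost every gain matrix $0<\Gamma\le I$ multiplying the innovation, the filter is $L_p$-exponentially stable if and only if the information condition holds. For uniformly bounded but otherwise arbitrary regressors, the same equivalence holds for the original scalar-gain filter in almost every linear coordinate system. The null sets cannot be removed: some bounded, stationary, absolutely regular regressors violate the condition, although the original filter is stable at every admissible step size. We also give an equivalent form of the condition without conditional expectations. In fixed coordinates, we replace the $\phi$-mixing hypothesis of the known converse by $\phi(s)<1$ for a single lag $s$.

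**Key words.** distributed adaptive filter, normalized least mean squares, information condition, product of random matrices, exponential stability, subharmonic function

**AMS subject classifications.** 93E15, 93E35, 62M20, 31A05

## 1. Introduction.

In distributed adaptive filtering, sensors combine their own measurements with their neighbors' estimates in order to follow a common time-varying parameter. Consensus and diffusion versions of the least mean squares (LMS) algorithm are the standard tools [5, 15]. Their stability depends on how much information the regressors carry, and a basic problem is to say exactly how much is needed.

For a single sensor with bounded deterministic regressors, the answer is persistent excitation; see, e.g., [1, 16]. For random regressors, Guo [9] introduced a condition on conditional information matrices. He proved that it is sufficient for $L_p$-exponential stability of NLMS, and necessary if the regressors are $\phi$-mixing. Guo, Ljung, and Wang [10] obtained a necessary and sufficient condition for standard LMS within a class of weakly dependent signals. The survey [3] discusses stochastic excitation conditions and their necessity.

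For networks, Chen, Liu, and Guo [6] used a cooperative condition, and Xie and Guo [20] extended Guo's theory to the consensus NLMS filter. Their cooperative information condition is sufficient for stability [20, Theorem 4.1], and necessary for $\phi$-mixing regressors [20, Theorem 4.5]. The converses for standard consensus LMS [21] and for diffusion filters [22] also assume weak dependence. Later work gives sufficient conditions for random graphs with decreasing gains [19, 23], forgetting factors [8], momentum [12], and compressed communication [7].

The two directions therefore have different scope. Sufficiency allows any dependence, which is what makes it applicable to feedback systems. To our knowledge, necessity has not been established without a dependence assumption, even for one sensor.

This paper obtains the following results for a fixed connected undirected graph and admissible step sizes.

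1. For **arbitrary** regressors and almost every gain matrix in the innovation term, the information condition is necessary and sufficient for $L_p$-exponential stability (Theorem 4.2). Thus it is exactly the condition under which the filter of [20] is stable and remains so under small constant changes of its gain matrix.
2. For uniformly bounded regressors with arbitrary dependence, the condition is necessary and sufficient for the unmodified filter of [20] in almost every linear coordinate system (Theorem 4.3).
3. The words "almost every" cannot be deleted. In fixed coordinates the condition is not necessary, even for stationary absolutely regular regressors. In fact, no condition independent of the step size characterizes stability for all regressors and all step sizes (Theorem 4.5).

Along the way we put the condition in sample path form and extend sufficiency to the largest possible range of step sizes (Theorem 4.1). We also prove two results in fixed coordinates (Theorem 4.4), one of which contains [20, Theorem 4.5].

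The main step is deterministic. If a long product is exponentially small for a set of gains of positive measure, then its regressors are exciting on a positive fraction of the blocks of some fixed length. We prove this by making the gain complex. The method borrows three known ideas: bounding a growth rate from below by subharmonicity at a degenerate parameter (Herman [11]), using subharmonicity to transfer information between parameter values (see, e.g., Avila [2]), and choosing an averaging scale by an energy increment argument (see, e.g., Tao [17]). The averaging estimate itself is of a classical type [16].

Sections 2 and 3 describe the filter and the conditions. Section 4 states the results, and section 5 proves the positive ones. Section 6 constructs the counterexamples, and section 7 concludes. Two technical proofs are placed in the appendices.

## 2. Problem formulation.

Sensor $i\in\{1,\dots,n\}$ observes

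$$y_k^i=(\varphi_k^i)^T\theta_k+v_k^i,\qquad \theta_{k+1}=\theta_k+\gamma\omega_{k+1},\qquad k\ge0, \tag{2.1}$$

where $\varphi_k^i,\theta_k\in\mathbb R^m$ and $\gamma\ge0$. The network is described by a symmetric stochastic matrix $\mathcal A=(a_{li})$. Its Laplacian $\mathcal L=I_n-\mathcal A$ has eigenvalues $0=l_1\le\dots\le l_n\le2$. The case $n=1$ is allowed. We call step sizes $\mu,\nu>0$ *admissible* if

$$\mu\kappa<2,\qquad \kappa:=1+\nu l_n. \tag{2.2}$$

The restriction $\mu(1+2\nu)\le1$ used in [20] implies $\mu\kappa\le1$.

For a symmetric matrix $0<\Gamma\le I_m$, consider the filter

$$\hat\theta_{k+1}^i=\hat\theta_k^i+\mu\Big\{\frac{\Gamma\varphi_k^i}{1+\|\varphi_k^i\|^2}\big[y_k^i-(\varphi_k^i)^T\hat\theta_k^i\big]-\nu\sum_{l}a_{li}(\hat\theta_k^i-\hat\theta_k^l)\Big\}. \tag{2.3}$$

For $\Gamma=I$ this is the algorithm of [20], which we call the *original filter*. Matrix gains on the innovation are common; see, e.g., [13].

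We also consider the original filter in other coordinates. For invertible $T$, the model (2.1) can be written with regressors $T\varphi_k^i$ and parameter $T^{-T}\theta_k$. To treat both cases together, put $W=(I_n-\mu\nu\mathcal L)\otimes I_m$ and

$$F_k^0(\Gamma)=\operatorname{diag}_i\Big\{\frac{\Gamma\varphi_k^i(\varphi_k^i)^T}{1+\|\varphi_k^i\|^2}\Big\},\qquad F_k^1(\Gamma)=\operatorname{diag}_i\Big\{\frac{\Gamma\varphi_k^i(\varphi_k^i)^T}{1+(\varphi_k^i)^T\Gamma\varphi_k^i}\Big\}.$$

The corresponding sets of symmetric matrices are $\mathcal U_0=\{0<\Gamma\le I\}$ and $\mathcal U_1=\{\Gamma>0\}$. For $\chi\in\{0,1\}$ and $\Gamma\in\mathcal U_\chi$, define

$$\Phi_\Gamma^\chi(k,N)=\big(W-\mu F_{k+N}^\chi(\Gamma)\big)\cdots\big(W-\mu F_{k+1}^\chi(\Gamma)\big). \tag{2.4}$$

The stacked error $\widetilde\Theta_k=\operatorname{col}\{\hat\theta_k^i-\theta_k\}$ of (2.3) satisfies

$$\widetilde\Theta_{k+1}=\big(W-\mu F_k^0(\Gamma)\big)\widetilde\Theta_k+\Delta_k,\qquad \|\Delta_k\|\le(1+\gamma)\xi_k, \tag{2.5}$$

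where $\xi_k=\|\operatorname{col}\{v_k^i\}\|+\sqrt n\,\|\omega_{k+1}\|$. So $\Phi^0_\Gamma$ is the transition matrix of (2.3). The transition matrix of the original filter with regressors $T\varphi_k^i$ is conjugate, through $I_n\otimes T^T$, to $\Phi^1_{T^TT}$.

Conjugation by $I_n\otimes\Gamma^{1/2}$ turns each factor of (2.4) into $I-\mu G_j$, where

$$G_j=\widehat F_j+\nu\mathcal L\otimes I_m,\qquad 0\le\widehat F_j\le I,\qquad 0\le G_j\le\kappa I, \tag{2.6}$$

and $\widehat F_j$ is symmetric and block diagonal. For admissible step sizes it follows that

$$\rho(\Phi^\chi_\Gamma(k,N))\le1,\qquad \|\Phi^\chi_\Gamma(k,N)\|\le\|\Gamma^{1/2}\|\,\|\Gamma^{-1/2}\|. \tag{2.7}$$

Here $\rho$ is the spectral radius and $\|\cdot\|$ is the Euclidean operator norm.

## 3. Definitions and conditions.

### 3.1. Some definitions.

**Definition 3.1.** A transition matrix $\Phi$ is *$L_p$-exponentially stable* if there are $M,c>0$ such that $(\mathbb E\|\Phi(k,N)\|^p)^{1/p}\le Me^{-cN}$ for all $k\ge0$ and $N\ge1$.

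By (2.7), this property is the same for all $p\in[1,\infty)$. We simply say that $\Phi$, or the corresponding filter, is *stable*.

**Definition 3.2.** Nonnegative random variables $X(k,J)$ *grow linearly* if there are $\delta,M,c>0$ such that

$$P\{X(k,J)<\delta J\}\le Me^{-cJ}\qquad\forall k\ge0,\ J\ge1.$$

By Markov's inequality, this is equivalent to a bound $\mathbb Ee^{-aX(k,J)}\le M'e^{-c'J}$ for one, and then for every, $a>0$, with $M',c'>0$ depending on $a$.

**Definition 3.3.** For $s\ge1$, let $\phi(s)$ be the supremum of $|P(A|B)-P(A)|$ over $k\ge0$, $A\in\sigma\{\varphi_j^i:j\ge k+s,\ i\le n\}$, and $B\in\sigma\{\varphi_j^i:j\le k,\ i\le n\}$ with $P(B)>0$. The regressors are *$\phi$-mixing* if $\phi(s)\to0$.

"Almost every" and "positive measure" refer to Lebesgue measure. For $\Gamma$ it is taken on the space of symmetric matrices, and for $T$ on the space of all $m\times m$ matrices.

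### 3.2. Conditions.

Let $\{\mathcal F_k\}$ be any filtration to which the regressors are adapted. Write

$$A_k=\frac1n\sum_{i=1}^n\frac{\varphi_k^i(\varphi_k^i)^T}{1+\|\varphi_k^i\|^2},\qquad S(k,h)=\sum_{j=k+1}^{k+h}A_j.$$

**Condition 3.1** (network topology). The graph of $\mathcal A$ is connected. Equivalently, $n=1$ or $l_2>0$.

**Condition 3.2** (information condition of [20]). There are $h\ge1$, $M>0$, and $\lambda\in(0,1)$ such that the variables $\lambda_k=\lambda_{\min}\big(\mathbb E[S(k,h)\,|\,\mathcal F_k]\big)/(h+1)$ satisfy

$$\mathbb E\prod_{j=k+1}^{k+N}(1-\lambda_j)\le M\lambda^N\qquad\forall k\ge0,\ N\ge1.$$

**Condition 3.3** (sample path form). For some $h\ge1$, the following variables grow linearly:

$$X_h(k,J)=\sum_{b=0}^{J-1}\lambda_{\min}\big(S(k+bh,h)\big).$$

*Remark* 3.1. Condition 3.3 involves no filtration. It is also invariant under $\varphi_k^i\mapsto T\varphi_k^i$ for invertible $T$, because the new $A_k$ lies between two positive constant multiples of $TA_kT^T$.

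## 4. The main results.

### 4.1. Stability and tracking results.

**Theorem 4.1.** *Conditions 3.2 and 3.3 are equivalent. Suppose that they hold, that Condition 3.1 holds, and that $\mu,\nu$ are admissible. Then $\Phi_\Gamma^\chi$ is stable for $\chi\in\{0,1\}$ and every $\Gamma\in\mathcal U_\chi$.*

*If moreover $\|\widetilde\Theta_0\|_{L_p}<\infty$ and $\sigma:=\sup_k\|\xi_k\log^\beta(e+\xi_k)\|_{L_p}<\infty$ for some $p\ge1$ and $\beta>1$, then the error of (2.3) satisfies*

$$\limsup_{k\to\infty}\|\widetilde\Theta_k\|_{L_p}\le C\sigma\log(e+\sigma^{-1}),$$

*where $C$ does not depend on $\sigma$, and the right side is read as $0$ if $\sigma=0$.*

*Remark* 4.1. For $\Gamma=I$ and $\mu(1+2\nu)\le1$, the stability and tracking assertions are [20, Theorem 4.1]. The range (2.2) cannot be enlarged. Indeed, $m=1$ and $\varphi_k^i=k$ satisfy Condition 3.2. On an eigenvector of $\mathcal L$ for $l_n$, the original filter multiplies by $1-\mu\kappa+\mu/(1+k^2)$, so it is not stable if $\mu\kappa\ge2$.

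### 4.2. Necessity of the information condition.

The next theorem is the main result. It makes no mixing, stationarity, or moment assumption.

**Theorem 4.2.** *Let Condition 3.1 hold, fix admissible $\mu,\nu$, and let the regressors be arbitrary. The following are equivalent.*

(a) *Condition 3.2 holds.*

(b) *The filter (2.3) is stable for every $\Gamma\in\mathcal U_0$.*

(c) *The filter (2.3) is stable for a set of $\Gamma\in\mathcal U_0$ of positive measure.*

*In particular, given the regressor process, for almost every $\Gamma\in\mathcal U_0$ the filter is stable if and only if Condition 3.2 holds.*

For bounded regressors the algorithm need not be modified.

**Theorem 4.3.** *Let Condition 3.1 hold and fix admissible $\mu,\nu$. Suppose that $\sup_{k,i}\|\varphi_k^i\|$ is bounded almost surely by a constant. If Condition 3.2 holds, the original filter with regressors $T\varphi_k^i$ is stable for every invertible $T$. If Condition 3.2 fails, then for almost every $T$ it is not stable.*

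*Remark* 4.2. This gives a precise sense in which Condition 3.2 is the weakest possible. Consider any condition on bounded regressors that guarantees stability of the original filter and is invariant under linear changes of coordinates. By Theorem 4.3, it implies Condition 3.2.

We next keep the coordinates fixed.

**Theorem 4.4.** *Let Condition 3.1 hold, and let $\Phi_\mu$ be the transition matrix of the original filter.*

(i) *Suppose that $\phi(s)<1$ for some $s$. Then, for any admissible $\mu,\nu$, $\Phi_\mu$ is stable if and only if Condition 3.2 holds.*

(ii) *Fix $\nu>0$ and let the regressors be arbitrary. If $\Phi_\mu$ is stable for a set of $\mu\in(0,2/\kappa)$ of positive measure, then there are $M,\alpha>0$ such that*

$$\mathbb E\|\Phi_\mu(k,N)\|^p\le Me^{-\alpha\mu(2-\mu\kappa)N}\qquad\forall\mu\in(0,2/\kappa),\ p\ge1,\ k\ge0,\ N\ge1.$$

Part (i) contains [20, Theorem 4.5]. The last theorem shows that some hypothesis is needed in (i), and that the null sets in Theorems 4.2–4.4 can be nonempty.

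**Theorem 4.5.** *Let $m=2$, let Condition 3.1 hold, and fix $\nu>0$.*

(i) *There are bounded, strictly stationary, absolutely regular regressors that violate Condition 3.2, and for which the original filter is stable for every $\mu\in(0,2/\kappa)$.*

(ii) *For each $\mu_0\in(0,2/\kappa)$ there are bounded, strictly stationary, absolutely regular regressors for which the original filter is stable at $\mu_0$ and at no other $\mu\in(0,2/\kappa)$.*

## 5. Proofs of the main results.

### 5.1. Proof of Theorem 4.1.

**Lemma 5.1.** *Conditions 3.2 and 3.3 are equivalent.*

*Proof.* See Appendix A. ∎

The next lemma is a sample path version of the estimates in [9] and [20, Lemma 5.4].

**Lemma 5.2.** *Let Condition 3.1 hold and let $\mu,\nu$ be admissible. Let $G_1,\dots,G_h$ be as in (2.6), with $\widehat F_j=\operatorname{diag}_i\{\widehat F_j^i\}$, and put $\widehat S=n^{-1}\sum_{i,j}\widehat F_j^i$. Then*

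$$\|(I-\mu G_h)\cdots(I-\mu G_1)\|^2\le1-c\,\lambda_{\min}(\widehat S),$$

*where $c>0$ depends only on $h,\mu,\nu$, and the graph.*

*Proof.* Let $\|x_1\|=1$, $x_{j+1}=(I-\mu G_j)x_j$, and $D=\sum_{j\le h}x_j^TG_jx_j$. Since $G_j^2\le\kappa G_j$,

$$\|x_{h+1}\|^2\le1-\mu(2-\mu\kappa)D,\qquad \|x_j-x_1\|\le\mu\sqrt{\kappa hD}.$$

Hence $Q:=\sum_jx_1^TG_jx_1$ satisfies $\sqrt Q\le(1+\mu\kappa h)\sqrt D$.

Write $x_1=\mathbf 1\otimes u+y$, with $y$ orthogonal to $\mathbf 1\otimes\mathbb R^m$. Then $h\nu l_2\|y\|^2\le Q$ and $n\,u^T\widehat Su\le2Q+2h\|y\|^2$. As $\lambda_{\min}(\widehat S)\le h$ and $n\|u\|^2+\|y\|^2=1$, we get

$$\lambda_{\min}(\widehat S)\le n\,u^T\widehat Su+h\|y\|^2\le\Big(2+\frac3{\nu l_2}\Big)Q.$$

For $n=1$ we have $y=0$, and the term containing $l_2$ is absent. The lemma follows. ∎

On the block $k+1,\dots,k+h$ we have $\widehat S\ge\Gamma^{1/2}S(k,h)\Gamma^{1/2}/\max\{1,\|\Gamma\|\}$. Lemma 5.2 therefore gives constants $C,c>0$ with

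$$\|\Phi^\chi_\Gamma(k,N)\|\le C\exp\{-cX_h(k,\lfloor N/h\rfloor)\}.$$

So Condition 3.3 implies stability.

The tracking bound follows by truncation, as in [9]. Choose $M,c>0$ with $\|\Phi_\Gamma^0(k,j)\|_{L_p}\le Me^{-2cj}$. Splitting at $\xi_k=\sigma e^{cj}$ and using (2.7), we obtain

$$\|\Phi^0_\Gamma(k,j)\Delta_k\|_{L_p}\le C\sigma\big\{e^{-cj}+\log^{-\beta}(e+\sigma e^{cj})\big\}.$$

The sum over $j\le(2/c)\log(e+\sigma^{-1})$ is at most $C\sigma\log(e+\sigma^{-1})$. For larger $j$ we have $\sigma e^{cj}\ge e^{cj/2}$, so the remaining sum is at most $C\sigma$. The contribution of the initial error tends to zero in $L_p$ by dominated convergence. Iterating (2.5) completes the proof. ∎

### 5.2. Proofs of Theorems 4.2 and 4.3.

Condition 3.1 and admissibility are assumed throughout this subsection. We use the following standard fact [14, Chapter 6]. If $\Psi(z)$ is a holomorphic matrix function, then $\log\|\Psi(z)\|$ and $\log\rho(\Psi(z))$ are subharmonic. The second statement is Vesentini's theorem. The constant $-\infty$ is counted as subharmonic.

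Let

$$\mathbb D=\{z\in\mathbb C:|z-\tfrac12|<\tfrac12\},\qquad d(z)=\operatorname{Re}z-|z|^2,$$

so that $\mathbb D=\{d>0\}$. We need a classical inequality of Harnack type.

**Lemma 5.3.** *For each $a\in(0,\frac12)$ there is $c_a\in(0,1]$ such that every subharmonic $u\le0$ on $\mathbb D$ satisfies*

$$u(z)\le c_a\,d(z)\int_a^{1-a}u(x)\,dx,\qquad z\in\mathbb D.$$

*Proof.* See Appendix B. ∎

Let $\mathbb S$ be the unit sphere of $\mathbb R^m$, with uniform probability measure $dw$. For $w\in\mathbb S$ and $t\in\mathbb C$, put

$$P_t=I_m-(1-t)ww^T.$$

This gain matrix acts as $t$ in the direction $w$ and as the identity on $w^\perp$. For a square matrix $H$, let $s(H)$ be the maximum of $0$ and the numbers $-\operatorname{Re}\lambda$, where $\lambda$ runs over the eigenvalues of $H$.

The next lemma says that if $B$ is nearly singular, a small gain in a random direction causes much less growth than its size would suggest.

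**Lemma 5.4.** *Let $B$ be real symmetric with $0\le B\le R^2I_m$. Then $s(P_tB)=0$ whenever $\operatorname{Re}t\ge0$. For $0<r\le1$,*

$$\int_{\mathbb S}\max_{|t|\le r}s(P_tB)\,dw\le C_mR^2\,r\sqrt{R^{-2}\lambda_{\min}(B)+r},$$

*where $C_m$ depends only on $m$.*

*Proof.* By scaling, take $R=1$. The matrix $P_tB$ has the same eigenvalues as $B^{1/2}P_tB^{1/2}$, whose Hermitian part is $B^{1/2}P_{\operatorname{Re}t}B^{1/2}$. This proves the first assertion.

Let $|t|\le r$. For $x\in\mathbb S$, write $y=B^{1/2}x=y_ww+y_\perp$ with $y_\perp\perp w$. The same observation gives

$$s(P_tB)\le\max\Big\{0,\ \max_{x\in\mathbb S}\big(ry_w^2-\|y_\perp\|^2\big)\Big\}\le r.$$

Let $u$ be a unit eigenvector of $B$ for $\delta=\lambda_{\min}(B)$, and put $\alpha=|u^Tw|$. Since $|u^Ty|\le\sqrt\delta$, we have $\alpha|y_w|\le\sqrt\delta+\|y_\perp\|$. If $\alpha^2\ge2r$, it follows that $ry_w^2-\|y_\perp\|^2\le2r\delta/\alpha^2$. In all cases, therefore,

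$$s(P_tB)\le r\min\{1,\,2(\delta+r)/\alpha^2\}.$$

The set $\{w:\alpha\le\eta\}$ has measure at most $C\eta$, with $C$ depending only on $m$. Hence $\int\min\{1,b/\alpha^2\}\,dw\le2C\sqrt b$ for every $b>0$, which proves the second assertion. ∎

We now set up the deterministic problem. Fix $\chi\in\{0,1\}$ and $R\ge1$, with $R=1$ if $\chi=0$. Let $\psi_k^i\in\mathbb R^m$, for $k\le N$ and $i\le n$, be arbitrary vectors with $\|\psi_k^i\|\le R$. Define

$$M_k(z,t,w)=W-\mu\operatorname{diag}_i\Big\{\frac{zP_t\psi_k^i(\psi_k^i)^T}{1+\chi z(\psi_k^i)^TP_t\psi_k^i}\Big\},\qquad \Psi=M_N\cdots M_1,\qquad B_k=\frac1n\sum_i\psi_k^i(\psi_k^i)^T. \tag{5.1}$$

If $h$ divides $N$, cut $\{1,\dots,N\}$ into consecutive blocks of length $h$. Let $\bar B_{h,b}$ be the average of $B_k$ over the $b$th block. Constants may depend on $R,m,\mu,\nu$, and the graph, but never on $N$ or on the vectors.

**Lemma 5.5.** *For every $\varepsilon>0$ there is an integer $h_0$ with the following property. For every multiple $N$ of $h_0$ and every choice of the vectors, there are a divisor $h$ of $h_0$ and a number $z\in(0,1/(4R^2)]$ such that*

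$$\frac{\log\|\Psi(z,t,w)\|}{\mu zN}\le\varepsilon+\frac hN\sum_bs(P_t\bar B_{h,b})$$

*for all $w\in\mathbb S$ and all complex $t$ with $|t|\le1$.*

*Proof.* Schur triangularization gives the bound [18]

$$\|e^{-\tau H}\|\le e^{\tau s(H)}\sum_{j<m}\frac{(2R^2\tau)^j}{j!}$$

for complex $m\times m$ matrices with $\|H\|\le R^2$. Fix $\tau\ge1$ so large that

$$\|e^{-\tau H}\|\le e^{\tau(s(H)+\varepsilon/2)} \tag{5.2}$$

for all such $H$. Let $K\ge\tau$ and $j_0$ be large integers, to be chosen at the end, and put $h_0=K^{j_0+1}$.

*Choice of scale.* Let $B_k^{(j)}$ be the average over the block of length $K^j$ that contains $k$. For the inner product $N^{-1}\sum_k\operatorname{tr}(X_k^TY_k)$, the sequences $B^{(j)}$ are orthogonal projections of $(B_k)$ onto a decreasing chain of subspaces. Their successive differences are thus orthogonal, and the squared norms of these differences sum to at most $R^4$. So for some $j\in\{1,\dots,j_0\}$,

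$$\frac1N\sum_k\|B_k^{(j)}-B_k^{(j+1)}\|\le R^2/\sqrt{j_0}. \tag{5.3}$$

Set

$$\ell=K^j,\qquad h=K\ell,\qquad y=\mu z=\tau/h,\qquad x=y\ell=\tau/K\le1.$$

Then $y\le x^2$. Also $z\le\tau/(\mu K^2)\le1/(4R^2)$ if $K$ is large. The constants in the $O(\cdot)$ terms below do not depend on $\tau,K,j_0,t$, or $w$.

*A subblock of length $\ell$.* Since $\|P_t\|\le1$, each denominator in (5.1) is within $zR^2\le1/4$ of $1$. Thus

$$\|M_k-W\|\le2R^2y,\qquad M_k=W-yD_k+O(y^2),\qquad D_k=\operatorname{diag}_i\{P_t\psi_k^i(\psi_k^i)^T\}.$$

Number the times in the subblock from $1$ to $\ell$. As $\|W\|=1$, expansion of the product gives

$$M_\ell\cdots M_1=W^\ell-y\sum_{k=1}^\ell W^{\ell-k}D_kW^{k-1}+O(x^2).$$

Let $\Pi=\mathbf 1\mathbf 1^T/n$. By Condition 3.1 and (2.2), there is $q\in(0,1)$ with $\|W^k-\Pi\otimes I\|\le q^k$ for all $k\ge0$. Replacing every power of $W$ by $\Pi\otimes I$ costs $O(q^\ell+y)$. This is $O(x^2)$, because $\ell\ge K$ and $x\ge1/K$. Moreover,

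$$(\Pi\otimes I)D_k(\Pi\otimes I)=\Pi\otimes P_tB_k.$$

Let $B'$ be the average of $B_k$ over the subblock, and let $\bar B_{h,b}$ be the average over the block containing it. We conclude that

$$M_\ell\cdots M_1=\Pi\otimes e^{-xP_t\bar B_{h,b}}+O\big(x^2+x\|B'-\bar B_{h,b}\|\big). \tag{5.4}$$

*A block of length $h$.* The product and the leading term in (5.4) both have norm at most $e^{2R^2x}$. Let $\Psi_b$ be the product over the $b$th block. Telescoping over its $K$ subblocks gives

$$\|\Psi_b-\Pi\otimes e^{-\tau P_t\bar B_{h,b}}\|\le\eta_b:=Ce^{2R^2\tau}\big(\tau^2/K+\tau\,\mathrm{osc}_b\big),$$

where $\mathrm{osc}_b$ is the mean of $\|B'-\bar B_{h,b}\|$ over these subblocks. The right side of (5.2) is at least $1$, so

$$\log\|\Psi_b\|\le\tau\big(s(P_t\bar B_{h,b})+\varepsilon/2\big)+\eta_b.$$

Sum over $b$ and divide by $\mu zN=\tau N/h$. By (5.3), the terms $\eta_b$ contribute at most $Ce^{2R^2\tau}(\tau/K+R^2/\sqrt{j_0})$. This is at most $\varepsilon/2$ once $K$ and $j_0$ are large. ∎

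The following proposition is the key step.

**Proposition 5.6.** *For every $a\in(0,\frac12)$ and $c>0$ there are an integer $h_0$ and a number $r>0$ with the following property. If $h_0$ divides $N$ and*

$$\int_{\mathbb S}\int_a^{1-a}\!\!\int_a^{1-a}\log\rho(\Psi(z,t,w))\,dz\,dt\,dw\le-cN, \tag{5.5}$$

*then*

$$\sum_b\lambda_{\min}(h_0\bar B_{h_0,b})\ge rN. \tag{5.6}$$

*Proof.* Put $c_1=c_a^2c/(24\mu)$. Choose $r\in(0,\frac14]$ with

$$2r\le\Big(\frac{c_1}{2C_mR^2}\Big)^2, \tag{5.7}$$

and set $\varepsilon=c_1r/2$. Let $h_0$ be given by Lemma 5.5, and let $h$ and $z_0$ be the block length and the gain that the lemma supplies for the given vectors. Write

$$f(z,t,w)=\frac1N\log\rho(\Psi(z,t,w)),\qquad g(t,w)=\frac{f(z_0,t,w)}{\mu z_0}.$$

*Step 1: the decay persists at the small gain $z_0$.* Fix $w$ and a real $t\in(0,1)$, and let $z\in\mathbb D$. Conjugation by $I_n\otimes P_t^{1/2}$ turns $M_k$ into $W-\mu H$, where

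$$H=\operatorname{diag}_i\Big\{\frac{z\,\eta^i(\eta^i)^T}{1+\chi z\|\eta^i\|^2}\Big\},\qquad \eta^i=P_t^{1/2}\psi_k^i.$$

The matrix $H$ is normal, and its eigenvalues lie in $\overline{\mathbb D}$. For $\chi=0$ this holds because $\|\eta^i\|\le1$. For $\chi=1$ it holds because $\zeta\mapsto\zeta/(1+\zeta)$ maps the right half-plane onto $\mathbb D$. Since $\mu\kappa<2$, we get $\|I-\mu\kappa H\|\le1$. Now

$$W-\mu H=\frac1\kappa(I-\mu\kappa H)+\Big(1-\frac1\kappa\Big)\Big(I-\frac{\mu\kappa}{l_n}\mathcal L\otimes I_m\Big),$$

with the second term absent if $n=1$. This is a convex combination of contractions. Hence $f(\cdot,t,w)$ is subharmonic and nonpositive on $\mathbb D$.

Apply Lemma 5.3 at $z_0$, where $d(z_0)\ge z_0/2$, and integrate in $t$ and $w$. By (5.5),

$$\int_{\mathbb S}\int_a^{1-a}g(t,w)\,dt\,dw\le-\frac{c_ac}{2\mu}. \tag{5.8}$$

We have also shown that $g(t,w)\le0$ for $t\in(0,1)$.

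*Step 2: there is no decay at $t=0$.* Since $w^TP_0=0$, the vector $\mathbf 1\otimes w$ is a left eigenvector of every $M_k(z_0,0,w)$ with eigenvalue $1$. Thus $g(0,w)\ge0$. Since $z_0\le1/(4R^2)$, the matrix $\Psi(z_0,t,w)$ is holomorphic in $|t|<1$. The sub-mean value inequality gives

$$0\le\frac1{2\pi}\int_{-\pi}^{\pi}g(re^{i\vartheta},w)\,d\vartheta. \tag{5.9}$$

*Step 3: estimates on the circle $|t|=r$.* Lemmas 5.4 and 5.5 give $g(\cdot,w)\le\varepsilon$ on $\mathbb D$. If $t=re^{i\vartheta}$ and $|\vartheta|\le\pi/3$, then $d(t)\ge r/2-r^2\ge r/4$. Lemma 5.3, applied to $g(\cdot,w)-\varepsilon$, yields

$$g(re^{i\vartheta},w)\le\varepsilon+\frac{c_ar}4\int_a^{1-a}g(t,w)\,dt,\qquad|\vartheta|\le\pi/3.$$

On the rest of the circle, Lemma 5.5 yields

$$g(re^{i\vartheta},w)\le\varepsilon+\frac hN\sum_b\max_{|t|\le r}s(P_t\bar B_{h,b}).$$

The first arc is one third of the circle. Insert both estimates in (5.9) and integrate over $w$. By (5.8), Lemma 5.4, and concavity of the square root,

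$$0\le\varepsilon-c_1r+C_mR^2r\sqrt{\bar\delta+r},\qquad \bar\delta:=\frac h{R^2N}\sum_b\lambda_{\min}(\bar B_{h,b}).$$

As $\varepsilon=c_1r/2$, (5.7) gives $\bar\delta\ge r$. Therefore $\sum_b\lambda_{\min}(h\bar B_{h,b})\ge rN$. Finally, $h$ divides $h_0$ and $\lambda_{\min}$ is superadditive, so (5.6) follows. ∎

To apply the proposition, we must find gains of the form used in (5.1) inside an arbitrary set of positive measure.

**Lemma 5.7.** *Let $E$ be a Borel set of positive definite matrices with positive measure. There are $\Gamma_*\in E$ and $a\in(0,\frac12)$ such that*

$$E'=\{(z,t,w)\in[a,1-a]^2\times\mathbb S:\ z\Gamma_*^{1/2}P_t\Gamma_*^{1/2}\in E\}$$

*has positive measure.*

*Proof.* We may assume that $E$ is compact. As $(z,\eta)\to(1,0)$, the affine maps $\Gamma\mapsto z(\Gamma-\eta uu^T)$ tend to the identity, uniformly in $u\in\mathbb S$. Affine maps act continuously on $L^1$. So, for all $z<1$ near $1$, all small $\eta>0$, and all $u$, the set of $\Gamma\in E$ whose image lies in $E$ has positive measure.

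By Fubini's theorem, there is $\Gamma_*\in E$ such that $z(\Gamma_*-\eta uu^T)\in E$ for a set of $(z,\eta,u)\in(0,1)\times(0,\infty)\times\mathbb S$ of positive measure. The substitution

$$w=\Gamma_*^{-1/2}u/\|\Gamma_*^{-1/2}u\|,\qquad t=1-\eta\,u^T\Gamma_*^{-1}u$$

is a diffeomorphism of $(0,\infty)\times\mathbb S$ onto $(-\infty,1)\times\mathbb S$. It gives $\Gamma_*-\eta uu^T=\Gamma_*^{1/2}P_t\Gamma_*^{1/2}$. Positive definiteness forces $t>0$. It remains to take $a$ small. ∎

We can now prove both theorems. Their sufficiency parts follow from Theorem 4.1.

For necessity, let $\chi=0$, or let $\chi=1$ with bounded regressors. Suppose that $\Phi^\chi_\Gamma$ is stable for a set of $\Gamma\in\mathcal U_\chi$ of positive measure. The set of stable $\Gamma$ is the union, over integers $j\ge1$, of the relatively closed sets

$$E_j=\{\Gamma\in\mathcal U_\chi:\ \mathbb E\|\Phi_\Gamma^\chi(k,N)\|\le je^{-N/j}\ \ \forall k,N\}.$$

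So some $E_j$ has positive measure. Apply Lemma 5.7 to it, and write $\Gamma(z,t,w)=z\Gamma_*^{1/2}P_t\Gamma_*^{1/2}$. Define

$$\psi_k^i=\frac{\Gamma_*^{1/2}\varphi_k^i}{\sqrt{1+\|\varphi_k^i\|^2}}\quad\text{if }\chi=0,\qquad \psi_k^i=\Gamma_*^{1/2}\varphi_k^i\quad\text{if }\chi=1.$$

These vectors are bounded by a constant $R\ge1$, and we can take $R=1$ if $\chi=0$. In both cases

$$B_k\le C\,\Gamma_*^{1/2}A_k\Gamma_*^{1/2} \tag{5.10}$$

for a constant $C$. Conjugation by $I_n\otimes\Gamma_*^{1/2}$ turns $\Phi^\chi_{\Gamma(z,t,w)}(k,N)$ into the product $\Psi(z,t,w)$ built from the vectors at times $k+1,\dots,k+N$.

Let $Z$ be the average of $\|\Phi^\chi_{\Gamma(z,t,w)}(k,N)\|$ over $E'$. Then $\mathbb EZ\le je^{-N/j}$, so

$$P\{Z>e^{-N/(2j)}\}\le je^{-N/(2j)}.$$

On the complementary event, Jensen's inequality gives

$$\int_{E'}\log\rho(\Psi)\le|E'|\log Z\le-|E'|N/(2j).$$

By (2.7), the integrand is nonpositive on the rest of $[a,1-a]^2\times\mathbb S$. Hence (5.5) holds with the deterministic constant $c=|E'|/(2j)$.

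Take $h_0$ and $r$ from Proposition 5.6, and let $N=h_0J$. By (5.6) and (5.10),

$$P\Big\{X_{h_0}(k,J)<\frac{rh_0}{C\|\Gamma_*\|}J\Big\}\le je^{-h_0J/(2j)}\qquad\forall k\ge0,\ J\ge1.$$

This is Condition 3.3, so Condition 3.2 holds by Lemma 5.1. The case $\chi=0$ proves Theorem 4.2.

The case $\chi=1$ shows that, if Condition 3.2 fails, $\Phi^1_\Gamma$ is stable only for a null set of $\Gamma$. The map $T\mapsto T^TT$ is a submersion on the invertible matrices, so the preimage of this set is null. This proves Theorem 4.3. ∎

### 5.3. Proof of Theorem 4.4.

(i) Only necessity needs proof. For $u\in\mathbb S$, put $x=n^{-1/2}\mathbf 1\otimes u$. Then $\|G_jx\|^2\le u^TA_ju$. All factors are contractions and $\mu<2$, so telescoping gives

$$\|\Phi_\mu(k,h)x-x\|\le2\big(h\,u^TS(k,h)u\big)^{1/2}.$$

Thus $\|\Phi_\mu(k,h)\|\le1/2$ implies $\lambda_{\min}(S(k,h))\ge1/(16h)$.

By stability, we can choose $h$ such that $P\{\|\Phi_\mu(k,h)\|>1/2\}\le(1-\phi(s))/2$ for all $k$. The definition of $\phi(s)$ then gives

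$$P\Big\{\lambda_{\min}(S(k+s,h))\ge\frac1{16h}\ \Big|\ \varphi_j^i,\ j\le k,\ i\le n\Big\}\ge\frac{1-\phi(s)}2\quad\text{a.s.}$$

Use the window length $h+s$ and the natural filtration of the regressors. By concavity of $\lambda_{\min}$, the variables $\lambda_k$ are bounded below by a positive constant. So Condition 3.2 holds for this filtration. By Lemma 5.1 it holds for every filtration to which the regressors are adapted.

(ii) Write $\mu=2z/\kappa$. For complex $z\in\mathbb D$ we have $\|I-\mu G_j\|\le1$, by (2.6). Hence $\log\|\Phi_\mu(k,N)\|$ is subharmonic and nonpositive in $z\in\mathbb D$.

As in section 5.2, there are $a$, $j$, and a set $E\subset[a,1-a]$ of positive measure such that $\mathbb E\|\Phi_\mu(k,N)\|\le je^{-N/j}$ for all $z\in E$ and all $k,N$. Let $Z$ be the average of $\|\Phi_\mu(k,N)\|$ over $z\in E$. Lemma 5.3 and Jensen's inequality give, for every $z\in(0,1)$,

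$$\|\Phi_\mu(k,N)\|\le Z^{\vartheta},\qquad \vartheta=c_a|E|\,d(z)\le1.$$

Consequently $\mathbb E\|\Phi_\mu(k,N)\|^p\le(\mathbb EZ)^\vartheta\le je^{-\vartheta N/j}$. Since $d(z)=\mu\kappa(2-\mu\kappa)/4$, the assertion follows. ∎

## 6. Examples.

This section proves Theorem 4.5. Both examples use the same construction.

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Fix $u\in\mathbb R^2$ and a unit vector $w$ not parallel to $e_2$. The *word* of type $L\ge1$ is the sequence

$$\underbrace{e_2,\dots,e_2}_{L},\ u,\ \underbrace{w,\dots,w}_{L}.$$

A *cycle* of type $L$ consists of $L$ copies of this word and has length $N_L=L(2L+1)$. We concatenate independent cycles, choosing type $L$ with probability $2^{-L}$.

The pair (type, position in the cycle) is an irreducible, positive recurrent Markov chain. It is aperiodic because $N_1=3$ and $N_2=10$. Its invariant law gives mass $2^{-L}/\bar N$ to each position in a cycle of type $L$, where $\bar N=\sum_L2^{-L}N_L$. Start the chain from this law and give the resulting regressor to every sensor. A stationary, irreducible, aperiodic chain on a countable space is absolutely regular [4, section 3]. Hence so are these bounded regressors.

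Diagonalizing $\mathcal L$ splits the transition matrix into products of the factors $I-\mu(A_k+\nu l_iI)$. For $l_i>0$, these factors have norm at most $\max\{|1-\mu\nu l_i|,|1-\mu\kappa|\}<1$. So stability is decided by the component $l_1=0$. In that component, a word of type $L$ contributes

$$Y_L=\big(I-\tfrac\mu2ww^T\big)^L\,U\,\big(I-\tfrac\mu2e_2e_2^T\big)^L,\qquad U=I-\frac{\mu uu^T}{1+\|u\|^2}.$$

Since $0<\mu<2$,

$$\|Y_L-Y_\infty\|\le2(1-\mu/2)^L,\qquad Y_\infty=(I-ww^T)Ue_1e_1^T. \tag{6.1}$$

Also $\|Y_L\|<1$ for every $L$. Indeed, a vector whose norm is preserved must be fixed by every factor, and is therefore orthogonal to both $e_2$ and $w$.

*If $Y_\infty=0$, the filter is stable.* In this case (6.1) and $\|Y_L\|<1$ give $q\in(0,1)$ with $\|Y_L\|\le q^{2L+1}$ for all $L$. Consider a window of length $N$, and let $L',L''$ be the types at its endpoints. All but at most $2L'+2L''+2$ of its times belong to complete words inside the window. If $L',L''<N/8$, the product therefore has norm at most $q^{N/2-2}$. By stationarity, the opposite event has exponentially small probability, and on it the norm is at most $1$.

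*Example* 1. Take $u=0$ and $w=e_1$. Then $Y_\infty=0$ for every $\mu$, so the filter is stable at every admissible step size.

With probability $2^{-L}/\bar N$, a cycle of type $L$ starts at time $1$. During that cycle, the nonzero regressors switch between $e_1$ and $e_2$ fewer than $2L$ times. A block with nonsingular information matrix must contain a switch. Hence, for any fixed $h$,

$$P\{X_h(0,J)\le2Lh\}\ge2^{-L}/\bar N,\qquad J=\lfloor N_L/h\rfloor\sim2L^2/h.$$

Letting $L\to\infty$ shows that Condition 3.3 fails. This proves part (i).

*Example* 2. Take $u=e_1+e_2$, and let $w$ be a unit vector parallel to $(3-\mu_0,-\mu_0)^T$. Since $Ue_1=(3-\mu,-\mu)^T/3$, we have $Y_\infty=0$ at $\mu=\mu_0$. The filter is stable there.

For $\mu\ne\mu_0$,

$$\operatorname{tr}Y_\infty=\frac{\mu_0(\mu_0-\mu)}{\mu_0^2+(3-\mu_0)^2}\ne0.$$

By (6.1), there is $\rho_0>0$ with $\rho(Y_L)\ge\rho_0$ for all large $L$. Considering again a cycle of type $L$ that starts at time $1$, we obtain

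$$\mathbb E\|\Phi_\mu(0,N_L)\|\ge(\rho_0/2)^L/\bar N.$$

Since $N_L\sim2L^2$, the filter is not stable. This proves part (ii). ∎

In both examples, stability rests on the exact cancellation $Y_\infty=0$. Theorems 4.2 and 4.3 show that stability without Condition 3.2 is always this fragile.

## 7. Concluding remarks.

On a fixed connected undirected network with admissible step sizes, the cooperative information condition characterizes $L_p$-exponential stability of consensus NLMS for arbitrary regressors, outside a null set of gain matrices. For bounded regressors it characterizes stability of the original filter outside a null set of coordinate systems. Neither null set can be dropped. Since $n=1$ is allowed, the results also apply to the single-sensor filter of [9].

We do not know whether boundedness can be removed from Theorem 4.3. Our proof uses it to keep the poles of (5.1) away from $t=0$. The block length supplied by Proposition 5.6 is very large, and its true order is open. Converses of the same kind for switching or directed networks also remain to be studied.

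## Appendix A. Proof of Lemma 5.1.

Since $0\le\lambda_j\le h/(h+1)$, we have $e^{-(h+1)\lambda_j}\le1-\lambda_j\le e^{-\lambda_j}$. So Condition 3.2 says exactly that $\Lambda(k,N)=\sum_{j=k+1}^{k+N}\lambda_j$ grows linearly.

*Condition 3.3 implies Condition 3.2.* Put $Y_j=\lambda_{\min}(S(j,h))/(h+1)\in[0,1]$. This variable is $\mathcal F_{j+h}$-measurable, and $\mathbb E[Y_j|\mathcal F_j]\le\lambda_j$ by concavity. Since $e^y\le1+2y$ on $[0,1]$,

$$\mathbb E[e^{Y_j-2\lambda_j}|\mathcal F_j]\le1.$$

Let $\sum'$ denote summation over $j=k+1+bh$ with $0\le b<J:=\lceil N/h\rceil$. Successive conditioning gives $\mathbb E\exp\sum'(Y_j-2\lambda_j)\le1$. By the Cauchy–Schwarz inequality,

$$\mathbb Ee^{-\Lambda(k,N)}\le\mathbb Ee^{-\sum'\lambda_j}\le\big(\mathbb Ee^{-\sum'Y_j}\big)^{1/2}=\big(\mathbb Ee^{-X_h(k+1,J)/(h+1)}\big)^{1/2}.$$

The right side decays exponentially in $N$, uniformly in $k$.

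*Condition 3.2 implies Condition 3.3.* Choose $\delta\in(0,1)$ and $M,c>0$ with $P\{\Lambda(k,N)<4\delta N\}\le Me^{-cN}$. For deterministic unit vectors $u_j$, now put

$$Y_j=u_j^TS(j,h)u_j/(h+1)\in[0,1].$$

Then $\mathbb E[Y_j|\mathcal F_j]\ge\lambda_j$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we get $\mathbb E[e^{\lambda_j/2-Y_j}|\mathcal F_j]\le1$. Condition successively along each residue class modulo $h$, and combine the classes by Hölder's inequality. This gives

$$\mathbb E\exp\Big\{\frac1h\sum_{j=k+1}^{k+N}(\lambda_j/2-Y_j)\Big\}\le1,$$

and therefore

$$P\Big\{\Lambda(k,N)\ge4\delta N,\ \sum_{j=k+1}^{k+N}Y_j<\delta N\Big\}\le e^{-\delta N/h}. \tag{A.1}$$

Let $\mathcal N$ be a finite $\delta/8$-net of $\mathbb S$. Choose an integer $\ell\ge4h/\delta$ such that $q:=|\mathcal N|e^{-\delta\ell/h}<1$, and let $N=\ell J$. There are $|\mathcal N|^J$ sequences $(u_j)$ that take values in $\mathcal N$ and are constant on each of the $J$ blocks of length $\ell$. By (A.1), outside an event of probability at most $Me^{-c\ell J}+q^J$, all of these sequences satisfy $\sum_jY_j\ge\delta N$.

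Consider a block $k'<j\le k'+\ell$ on which $u_j=u$. Since $\sum_jS(j,h)\le hS(k',\ell+h)$, the sum of $Y_j$ over the block is at most $u^TS(k',\ell)u+h$. We can choose $u\in\mathcal N$ with

$$u^TS(k',\ell)u\le\lambda_{\min}(S(k',\ell))+\delta\ell/4.$$

Making this choice on every block gives, outside the exceptional event,

$$X_\ell(k,J)\ge\delta N-hJ-\delta N/4\ge\delta\ell J/2.$$

This is Condition 3.3 with block length $\ell$. ∎

## Appendix B. Proof of Lemma 5.3.

We may assume that $u\not\equiv-\infty$. The map $\zeta=2z-1$ takes $\mathbb D$ onto the unit disc, and $1-|\zeta|^2=4d(z)$. It takes $[a,1-a]$ onto $[-b,b]$, where $b=1-2a$. In the variable $\zeta$, the Riesz decomposition [14, Chapter 4] gives

$$-u(\zeta)=H(\zeta)+\int\mathcal G(\zeta,\xi)\,d\pi(\xi),\qquad \mathcal G(\zeta,\xi)=\log\Big|\frac{1-\bar\xi\zeta}{\zeta-\xi}\Big|,$$

where $H\ge0$ is harmonic and $\pi$ is a positive measure. It suffices to prove

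$$(1-|\zeta|^2)\int_{-b}^bV(x)\,dx\le C_bV(\zeta) \tag{B.1}$$

for $V=H$ and for $V=\mathcal G(\cdot,\xi)$, uniformly in $\xi$.

Harnack's inequality gives $H(x)\le2H(0)/(1-b)$ on $[-b,b]$ and $H(\zeta)\ge(1-|\zeta|^2)H(0)/4$. This proves (B.1) for $H$.

For the Green function, put $Q=(1-|\zeta|^2)(1-|\xi|^2)$. Since $|1-\bar\xi\zeta|^2=|\zeta-\xi|^2+Q$,

$$2\mathcal G(\zeta,\xi)=\log\Big(1+\frac Q{|\zeta-\xi|^2}\Big)=-\log\Big(1-\frac Q{|1-\bar\xi\zeta|^2}\Big).$$

Hence

$$\frac Q8\le\mathcal G(\zeta,\xi)\le\frac Q{2|\zeta-\xi|^2}. \tag{B.2}$$

We claim that $\int_{-b}^b\mathcal G(x,\xi)\,dx\le C_b'(1-|\xi|^2)$. If $|\xi|\ge(1+b)/2$, this follows from the upper bound in (B.2). Otherwise $1-|\xi|^2$ is bounded below, and it follows from $\mathcal G(x,\xi)\le\log(2/|x-\operatorname{Re}\xi|)$. The claim and the lower bound in (B.2) prove (B.1) for $\mathcal G(\cdot,\xi)$. ∎
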